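\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\e}{\varepsilon}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title[Error bounds for local large deviations]{Second-order terms and two-sided error bounds for local large deviations of heavy tailed random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
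\subjclass[2010]{Primary: 60F10; Secondary: 60G50, 41A27}

\begin{abstract}
Consider i.i.d.\ integer-valued random variables whose mass function varies regularly at $+\infty$ with index $-(1+\alpha)$ and whose left tail is at most of the order of the right tail. We expand the relative error of the local one-big-jump approximation for their sum, for every $\alpha>0$ and with no smoothness assumption. For centred summands, and beyond the scale of the central limit theorem (times $\sqrt{\log n}$ if $\alpha\ge2$), we bound the worst-case error from above and below by the same explicit modulus of smoothness. The lower bound contains an additive term, which disappears if $\alpha\ge2$, or if the tails are balanced and an explicit coefficient is non-zero. In particular, the exponent $\alpha/(1+\alpha)$ in a bound of Vogel is not optimal: for symmetric power laws with $\alpha\in(0,2)\setminus\{1\}$ the exact exponent is $\alpha$.
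\end{abstract}

\maketitle

\section{Introduction and setting}

Let $S_n=X_1+\dots+X_n$ be a sum of i.i.d.\ integer-valued random variables. For exponential tails, the large deviation probabilities of $S_n$ are known together with their correction terms, see \cite{BR}. For polynomial tails, a large deviation is caused by a single summand, see \cite{Nagaev}. The local form of this principle reads as follows. Suppose that $\P(X_1=x)=L(x)x^{-(1+\alpha)}$ with $L$ slowly varying, and let $\Sh_n$ be the recentred sum. Under a condition on the left tail,
\begin{equation}\label{defD}
D(x,n):=\frac{\P(\Sh_n=x)}{n\P(X_1=x)}-1\longrightarrow0
\end{equation}
when $x$ is sufficiently far beyond the scale $a_n$ of the central limit theorem, see \cite{Doney,DDS,Berger,BBY}.

This paper is about the size of $A(x,n)=|D(x,n)|$. Vogel \cite[Theorem 2.1]{Vogel} gave upper bounds for general $L$. For $\alpha<2$, his bound is
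\begin{equation}\label{old}
A(x,n)=\Ocal\Big((a_n/x)^{\frac{\alpha}{1+\alpha}-\delta}+\mathrm{err}\Big)\qquad\text{for all }\delta>0,
\end{equation}
where $\mathrm{err}$ measures the oscillation of $L$ near $x$. In \cite[Remark 4.3]{Vogel}, this rate is expected to be essentially optimal.

Finer results are available for regular tails. Borovkov and Borovkov \cite{BB02,BB08} obtain asymptotic expansions under differentiability conditions, including expansions of densities. Vinogradov \cite{Vinogradov} treats tails which have an expansion in powers. For a fixed or light-tailed number of summands, second-order tail asymptotics can be found in \cite{OW,Geluk}. For densities with finite variance, Burov \cite{Burov} studies the approximation in which one summand keeps its exact law and the others become Gaussian. To our knowledge, none of these works determines the order of $A(x,n)$ for a general slowly varying function.

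Our first result, Theorem \ref{ThmExp}, holds under the assumptions of \cite[Theorem 2.1]{Vogel}, in a range of $x$ which contains the one considered there. It splits $D(x,n)$ into an explicit term of order at most $(a_n/x)^{\min\{\alpha,2\}-\delta}$, a term due to the centring, and a signed average of increments of $L$. It implies \eqref{old} and shows that the exponent there is not optimal. For smooth tails with finite variance, the explicit term is the familiar one from expansions such as \cite{BB02}. For $\alpha<2$, $\alpha\neq1$, its coefficient is the one in the series for stable densities \cite[XVII.6]{Feller}. The point of the theorem is that it holds for every $L$ and every $\alpha$.

Our main result, Theorem \ref{ThmTwo}, concerns centred summands. It bounds the worst-case error by an explicit modulus of smoothness of the mass function, and it proves the converse inequality. For example, if $\alpha>2$ and $\E[X_1]=0$, the worst-case error has the order
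\[
\frac n{x^2}+\sup_{y\ge x}\ \max_{1\le h\le\sqrt n}\frac{|\P(X_1=y+h)-2\P(X_1=y)+\P(X_1=y-h)|}{\P(X_1=y)}
\]
for $x\ge K\sqrt{n\log n}$ with $K$ large, up to changing $x$ by a factor of two. So the quality of the approximation \eqref{defD} is equivalent to a smoothness property of the law. Equivalences of this type are known in approximation theory as strong converse inequalities, see Ditzian and Ivanov \cite{DI}. We borrow Steklov means and Bernstein's telescoping argument from that theory.

We only treat $\Z$-valued summands, and we do not revisit the conditional laws studied in \cite{Vogel}. We write $\E[Y;F]=\E[Y\1_F]$ and $\nabla u(y)=u(y+1)-u(y)$. The constants $c,C>0$ may change from line to line and never depend on $x$ or $n$. The notation $u\asymp v$ means $cv\le u\le Cv$.

\section{Results}

Set $f(k)=\P(X_1=k)$ and $G(r)=\P(X_1>r)$. Throughout the paper we assume that, for some $\alpha>0$ and some slowly varying $L$,
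\begin{equation}\label{ass}
f(x)=L(x)x^{-(1+\alpha)}\quad(x\in\N),\qquad \P(X_1<-x)=\Ocal(G(x))\quad(x\to\infty).
\end{equation}
For $r\ge1$, define
\[
\mu(r)=\begin{cases}0&\text{if }\alpha<1,\\ \E[X_1;|X_1|\le r]&\text{if }\alpha=1,\\ \E[X_1]&\text{if }\alpha>1,\end{cases}
\qquad V(r)=\E\Big[\min\Big\{\frac{(X_1-\mu(r))^2}{r^2},1\Big\}\Big].
\]
By Karamata's theorem, $G(x)\sim xf(x)/\alpha$, and $V\asymp G$ if $\alpha<2$. If $\alpha\ge2$, then $r^2V(r)$ is slowly varying and $G=o(V)$. If the variance $\sigma^2$ is finite, then $V(r)\sim\sigma^2/r^2$.

Fix a sequence $a_n\ge1$ with $nV(a_n)\asymp1$. Put $b_n=n\mu(a_n)$ and $\Sh_n=S_n-\lfloor b_n\rfloor$. This includes the normalisation of \cite{Vogel}.

We call a sequence of pairs $(x,n)$, with $x\in\N$ and $n\ge2$, \emph{admissible} if
\begin{equation}\label{range}
nV(x)\to0\qquad\text{and}\qquad\limsup\ nV(x)\log\frac1{nG(x)}<\frac12 .
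\end{equation}
Here $n$ may stay bounded. Set
\[
x_n=a_n\quad\text{if }\alpha<2,\qquad x_n=a_n\sqrt{\log n}\quad\text{if }\alpha\ge2 .
\]
Every sequence with $x/x_n\to\infty$ is admissible, see Section \ref{prelim}. This is the range of \cite{Vogel}. For $\alpha>2$, \eqref{range} holds as soon as $x\to\infty$ and $x\ge b\sigma\sqrt{n\log n}$ with a fixed $b>\sqrt{\alpha-2}$. The constant $\sqrt{\alpha-2}$ cannot be lowered, even in \eqref{defD}, see \cite[Example 2.14]{BBY}.

With $\xi=(X_1-\mu(x))/x$ and $W=S_{n-1}-\lfloor b_n\rfloor$, the three terms of our expansion are
\begin{gather*}
H(x)=\E\big[(1-\xi)^{-(1+\alpha)};\,\xi\le\tfrac12\big]-1,\qquad d=d(x,n)=\frac{(n-1)\mu(x)-\lfloor b_n\rfloor}{x},\\
R(x,n)=\E\Big[\Big(\frac{L(x-W)}{L(x)}-1\Big)\Big(1-\frac Wx\Big)^{-(1+\alpha)};\ |W|\le\frac x2\Big].
\end{gather*}
We have $d=0$ if $\alpha<1$ and $d=\Ocal(1/x)$ if $\alpha>1$. If $\alpha=1$, then $d=\Ocal((a_n/x)^{1-\delta})$ for $x\ge a_n$ and every $\delta>0$.

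\begin{theorem}\label{ThmExp}
Assume \eqref{ass}. Along every admissible sequence,
\begin{equation}\label{exp}
D(x,n)=(n-1)H(x)+(1+\alpha)d+R(x,n)+\Ocal(d^2)+o\big(nV(x)\big).
\end{equation}
Moreover, $H(x)=\Ocal(V(x))$ and the following holds.
\begin{enumerate}
\item If $\alpha<2$ and $\P(X_1<-x)/G(x)\to\rho\in[0,\infty)$, then $H(x)=(\kappa+o(1))G(x)$, where
\[
\kappa=\begin{cases}-\dfrac{\Gamma(1-\alpha)\Gamma(1+2\alpha)}{\Gamma(1+\alpha)}\,\big(\rho+\cos\pi\alpha\big)&\text{if }\alpha\ne1,\\[2mm] \rho-1&\text{if }\alpha=1.\end{cases}
\]
\item If $\alpha\ge2$, then $H(x)\sim\frac12(\alpha+1)(\alpha+2)V(x)$.
\item If $\nabla^2L(x)=o(L(x)/x^2)$, then $R(x,n)=o(nV(x)+|d|)$.
\end{enumerate}
\end{theorem}

The condition in (3) holds for instance if $L(x)$ is a multiple of $(\log x)^\beta$ for large $x$.

\begin{example}\label{ExZeta}
Take the symmetric zeta law $f(k)=|k|^{-(1+\alpha)}/(2\zeta(1+\alpha))$, $k\ne0$. Then $R=d=0$ and $\rho=1$. For $\alpha\in(0,2)\setminus\{1\}$ and $x/a_n\to\infty$, we get $A(x,n)\asymp(a_n/x)^\alpha$. For instance, $\alpha=3/2$ gives
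\[
D(x,n)\sim\frac{16}{3\zeta(5/2)}\,(n-1)\,x^{-3/2}.
\]
For $x\asymp n\to\infty$, the comparison with \cite[Example 2.2]{Vogel} is as follows.
\[
\begin{array}{c|ccc}
&1<\alpha<2&\alpha=2&\alpha>2\\ \hline
\text{earlier bound}&n^{-(\alpha-1)/(\alpha+1)+\delta}&n^{-1/3+\delta}&n^{-\alpha/(2+2\alpha)+\delta}\\
\text{exact order}&n^{-(\alpha-1)}&n^{-1}\log n&n^{-1}
\end{array}
\]
\end{example}

\begin{remark}
Let $a_n\le r\le x/2$. Lemma \ref{LemTest} gives $\P(|W|>r)\le CnV(r)$, because $|d(r,n)|\le1/2$ once $r/a_n$ is large. Splitting $R$ at $|W|=r$, we obtain
\[
A(x,n)=\Ocal\Big(\max_{|k|\le r}\Big|\frac{L(x+k)}{L(x)}-1\Big|+nV(r)+|d|\Big).
\]
For $\alpha\le2$, the choice $r=x(a_n/x)^{\alpha/(1+\alpha)}$ gives \eqref{old}. For $\alpha>2$, the bound printed in \cite[Theorem 2.1(3)]{Vogel} contains a further power of $n$ and cannot hold in general. For the zeta law with $\alpha=4$ and $x=n$ it would be $o(1/n)$, in contradiction to Example \ref{ExZeta}.
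\end{remark}

If $L$ is rough, $R$ can be the dominant term in \eqref{exp}. We determine its effect in the \emph{centred case} $\mu\equiv0$. This means that $\alpha<1$, or $\alpha=1$ and $X_1$ is symmetric, or $\alpha>1$ and $\E[X_1]=0$. Then $b_n=d=0$ for any choice of $a_n$, and we take $a_n\in\N$. In what follows, $y,h,k,m$ are integers. The worst-case error is
\[
A^*(x,n)=\sup\{A(y,m):\ y\ge x,\ 2\le m\le n\}.
\]
For $1\le r\le x/2$, the relative modulus of smoothness is
\[
\omega(x,r)=\sup_{y\ge x}\ \max_{1\le h\le r}\frac{|f(y+h)-2f(y)+f(y-h)|}{f(y)} .
\]
The summands larger than $a_n$, and the drift of the others, enter through
\[
B(y,n)=\frac n{f(y)}\bigg[\sum_{a_n<|k|\le y/2}f(k)\big(f(y-k)-f(y)\big)-\E[X_1;|X_1|\le a_n]\,\frac{f(y+a_n)-f(y)}{a_n}\bigg].
\]
Finally, set
\[
\Omega(x,n)=nV(x)+\omega(x,a_n)+\sup_{y\ge x}|B(y,n)|.
\]
Unlike $R$, this quantity involves only the law of one summand.

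\begin{theorem}\label{ThmTwo}
Assume \eqref{ass} and the centred case. There are $K,C$ such that for all $n\ge2$ and $x\ge Kx_n$,
\begin{equation}\label{two}
A^*(2x,n)\le C\,\Omega(x,n)\qquad\text{and}\qquad\Omega(2x,n)\le C\big(A^*(x,n)+nV(x)\big).
\end{equation}
\begin{enumerate}
\item If $\alpha\ge2$, or if Theorem \ref{ThmExp}(1) applies with $\kappa\ne0$, then $nV(x)\le CA^*(x,n)$. The second inequality then becomes $\Omega(2x,n)\le CA^*(x,n)$.
\item If $\E[X_1^2]<\infty$, the term $\sup_{y\ge x}|B(y,n)|$ may be omitted from $\Omega$.
\end{enumerate}
\end{theorem}

In the cases of (1), the theorem gives the order of the worst-case error for every slowly varying $L$, up to the factor two in $x$. It also shows that no choice of $L$ does better than $nV(x)$. In the remaining cases, we do not determine the order of errors smaller than $nV(x)$.

\begin{example}
Let $X_1$ be symmetric with $\alpha>2$, and let $L(x)$ be a multiple of $1+x^{-\beta}\cos(x^{1-\tau})$, where $\beta>0$ and $0<\tau<1$. Then $\omega(x,r)\asymp(r/x)^2+x^{-\beta}\min\{1,r^2x^{-2\tau}\}$. Hence, for $x\ge K\sqrt{n\log n}$ with $K$ large,
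\[
A^*(x,n)\asymp nx^{-2}+x^{-\beta}\min\{1,nx^{-2\tau}\}.
\]
\end{example}

\begin{corollary}\label{CorHol}
Assume \eqref{ass} and the centred case, and let $0<\gamma<\min\{\alpha,2\}$. Consider the following statements.
\begin{enumerate}
\item[(a)] $\omega(x,r)\le C(r/x)^\gamma$ for all large $x$ and all $1\le r\le x/2$.
\item[(b)] For some $K$, we have $A(x,n)\le C(a_n/x)^\gamma$ for all $n\ge2$ and $x\ge Kx_n$.
\end{enumerate}
Then {\rm(a)} implies {\rm(b)}. If $\alpha<2$, the two are equivalent.
\end{corollary}

\section{An application}

We identify the error in the Poisson model of \cite[Proposition 3.1]{Vogel}. Let the $X_i$ have the zeta law of Example \ref{ExZeta}. Let $N$ be an independent Poisson variable with mean $\lambda_n=(2n+1)\lambda$, where $\lambda>0$.

\begin{proposition}
Let $\alpha>1$ and $b>0$. As $n\to\infty$, uniformly in $k\ge bn$,
\[
\frac{\P(S_N=k)}{\P(X_i=k\text{ for some }i\le N)}=1+(1+o(1))\,\lambda_nH(k).
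\]
\end{proposition}

\begin{proof}
Choose $K$ with $Kbn\ge6\lambda_n$ for all $n$. The exponential Markov inequality gives $\E[N^2;N>Kk]\le C\ex^{-ck}$. Since $\alpha>1$, all sequences $(k,m)$ with $2\le m\le Kk$ and $k\to\infty$ are admissible. Also $H\asymp V$. By Theorem \ref{ThmExp}, uniformly in $m\le Kk$,
\[
\P(S_m=k)=mf(k)\big(1+(1+o(1))(m-1)H(k)\big).
\]
Averaging over $m=N$ yields $\P(S_N=k)=\lambda_nf(k)\big(1+(1+o(1))\lambda_nH(k)\big)$. The denominator in the statement equals $1-\ex^{-\lambda_nf(k)}$. As $f(k)=o(H(k))$, the claim follows.
\end{proof}

\section{Proofs}

\subsection{Technical preliminaries}\label{prelim}

We use the uniform convergence theorem, Potter's bounds and Karamata's theorem, see \cite[Section 1.5]{BGT}. Put $\ab=\min\{\alpha,2\}$. The function $V$ is comparable to a regularly varying function of index $-\ab$. So for $\delta>0$ and $r,\lambda\ge1$,
\begin{equation}\label{potter}
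c_\delta\lambda^{-\ab-\delta}\le\frac{V(\lambda r)}{V(r)}\le C_\delta\lambda^{-\ab+\delta},\qquad G(r)\le CV(r).
\end{equation}
In particular, $nV(x)\to0$ if and only if $x/a_n\to\infty$.

For $\alpha=1$, a dyadic decomposition gives $n\E[|X_1|;a_n<|X_1|\le x]\le Ca_n(x/a_n)^\delta$ and $|\mu(x)|\le Cx^\delta$. This proves the bound on $d$ stated above. Thus $d\to0$ along admissible sequences, for every $\alpha$.

Next we check that $x/x_n\to\infty$ implies \eqref{range}. For $\alpha<2$, this follows from $V\asymp G$. For $\alpha\ge2$, it follows from $\log(1/(nG(x)))=\Ocal(\log x)$, $\log a_n=\Ocal(\log n)$ and
\[
nV(x)\le C(a_n/x)^2+C(nG(x))^{1/2}.
\]
The last bound is clear for $\alpha>2$. For $\alpha=2$, use $nG(x)\le Ca_n/x$ and
\[
x^2V(x)-a_n^2V(a_n)\le C\int_{a_n}^xtG(t)\,dt\le Cx^2G(x)(x/a_n)^{1/2}.
\]

For a scale $r\ge1$, write $\xi_i=(X_i-\mu(r))/r$ and $Z_m=\xi_1+\dots+\xi_m$. Then
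\begin{equation}\label{drift}
\big|\E[\xi_1;|\xi_1|\le1]\big|\le CG(r).
\end{equation}
For $\alpha\ne1$ this is Karamata's theorem, combined with $\E[\xi_1]=0$ if $\alpha>1$. For $\alpha=1$, we have $\E[\xi_1;|X_1|\le r]=\mu(r)\P(|X_1|>r)/r=o(G(r))$. Replacing $\{|X_1|\le r\}$ by $\{|\xi_1|\le1\}$ costs $\Ocal(G(r))$, and only $o(G(r))$ if the limit $\rho$ exists.

The last assertion of the next lemma is a form of Pruitt's inequality \cite{Pruitt}.

\begin{lemma}\label{LemTest}
Let $g\colon\R\to\R$ be smooth and bounded, with bounded derivatives, and let $\delta>0$. Put $\mathcal Tg(u)=\E[g(u+\xi_1)]-g(u)$. Uniformly in $r\ge1$, $m\ge0$ and $u\in\R$, we have $(\mathcal Tg)'(u)=\Ocal(V(r))$ and
\begin{gather*}
\E[g(u+Z_m)]=g(u)+\Ocal(mV(r)),\\
\E[g(u+Z_m)]=g(u)+m\mathcal Tg(u)+\Ocal(m^2V(r)^2),\\
\P\big(\max\nolimits_{i\le m}|Z_i|>\delta\big)=\Ocal(mV(r)).
\end{gather*}
\end{lemma}

\begin{proof}
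The operator $\mathcal T$ commutes with differentiation. So Taylor's formula and \eqref{drift} give $\|\mathcal Tg\|_{C^k}\le CV(r)\|g\|_{C^{k+2}}$. The operator $\mathcal Q=1+\mathcal T$ is a contraction in the supremum norm, and
\[
\mathcal Q^m-1=\sum_{i<m}\mathcal Q^i\mathcal T=m\mathcal T+\sum_{i<m}(m-1-i)\mathcal Q^i\mathcal T^2 .
\]
This proves both expansions. For the last claim, take $g\ge0$ with $g(0)=0$ and $g=1$ outside $[-\delta,\delta]$. Then stop the supermartingale $g(Z_i)-CiV(r)$ when $Z_i$ leaves $[-\delta,\delta]$.
\end{proof}

\begin{lemma}\label{LemSmooth}
Let $f_m(k)=\P(S_m=k)$. For all $m\ge1$, we have $\max f_m\le\|\nabla f_m\|_{\ell^1}\le C/a_m$.
\end{lemma}

\begin{proof}
Let $U_j$ be the uniform law on $[2^j,2^{j+1})\cap\Z$. By \eqref{ass}, there is $j_0\ge1$ such that $f\ge\sum_{j\ge j_0}p_jU_j$ with $p_j=cG(2^j)$. So $f$ is a mixture of the $U_j$ and one further law.

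Condition on the components chosen by $X_1,\dots,X_m$. Let $\nu$ be the convolution of the uniform ones, with $\nu=\delta_0$ if there are none. The conditional law of $S_m$ is the convolution of $\nu$ with a probability measure. As a convolution of log-concave sequences, $\nu$ is log-concave and hence unimodal. Therefore
\[
\|\nabla\nu\|_{\ell^1}=2\max\nu\le2\int_0^1|\widehat\nu(\pi t)|\,dt .
\]
For $0<t\le1$, we have $1-|\widehat U_j(\pi t)|\ge c\min\{4^jt^2,1\}$ and
\[
\sum_{j\ge j_0}p_j\min\{4^jt^2,1\}\ge cV(1/t).
\]
For $\alpha<2$, one term with $2^j\asymp1/t$ gives the latter bound. For $\alpha\ge2$, it follows from $r^2V(r)\le C+C\int_1^rsG(s)\,ds$. Averaging over the components, we get
\[
\|\nabla f_m\|_{\ell^1}\le2\int_0^1\ex^{-cmV(1/t)}\,dt\le C/a_m,
\]
since $mV(1/t)\ge c(ta_m)^{\ab/2}$ for $t\ge1/a_m$, by \eqref{potter}.
\end{proof}

\subsection{Proof of Theorem \ref{ThmExp}}

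We work at the scale $r=x$, so that $W/x=d+Z_{n-1}$. Abbreviate $\e=nV(x)$ and $\Lambda=-\log(nG(x))$. By \eqref{range}, we may assume that $\e\Lambda\le\frac12-\delta$ for a fixed $\delta>0$.

\medskip\noindent\textbf{1. No large summand.} We show that for some $\eta\in(0,1/4)$,
\begin{equation}\label{nojump}
\P\big(\Sh_n=x,\ \max\nolimits_{i\le n}X_i\le\eta x\big)\le Cnf(x)\,\e^2 .
\end{equation}
The argument combines a bound of Fuk--Nagaev type \cite{Nagaev} with a splitting of the sum, as in \cite{CD,Berger}.

Put $p=4+4/\ab$ and $t=2\Lambda+p\log(1/\e)$. Since $G\le CV$, we eventually have $t\le(p+3)\Lambda=\Ocal(\log x)$. Also $t\e\le1-2\delta+o(1)$. Fix an integer $k_0\ge4/\delta$, and fix $\eta<1/(4k_0)$ with $2\eta(p+3)<1$. Choose $u_0>0$ such that $\ex^u\le1+u+\frac{1+\delta}2u^2$ for all $u\le u_0$. Then
\[
\E[\ex^{t\xi_1};\xi_1\le2\eta]\le1+t\big|\E[\xi_1;|\xi_1|\le1]\big|+\tfrac{1+\delta}2t^2V(x)+\ex^{2\eta t}\,\P(\xi_1>u_0/t).
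\]
After multiplication by $n$, the second term is $\Ocal(t\e)=\Ocal(1)$, by \eqref{drift}. The third is eventually at most $(1-\delta)t/2$. The fourth is at most $Ct^{\alpha+1}\ex^{2\eta t-\Lambda}=o(1)$, by Potter's bounds and $\mu(x)=o(x/t)$. Markov's inequality now gives, for all $m\le n$,
\begin{equation}\label{chernoff}
\P\big(Z_m\ge1-2/k_0,\ \max\nolimits_{i\le m}\xi_i\le2\eta\big)\le C\ex^{-t/2}=CnG(x)\,\e^{2+2/\ab}.
\end{equation}

On the event in \eqref{nojump}, we have $Z_n=1-d-\mu(x)/x=1+o(1)$ and $\max_i\xi_i\le2\eta$. This is impossible if $n<k_0$. Otherwise, divide the indices into $k_0$ blocks, each of size at least $\lfloor n/k_0\rfloor$. One block contributes at most $Z_n/k_0$ to $Z_n$, so the variables outside it satisfy the event in \eqref{chernoff}. Given those variables, the sum over the block must take one prescribed value. By Lemma \ref{LemSmooth}, this has probability at most $C/a_n$.

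The left-hand side of \eqref{nojump} is therefore at most $Cnf(x)(x/a_n)\e^{2+2/\ab}$. By \eqref{potter}, $x/a_n\le C\e^{-2/\ab}$, and \eqref{nojump} follows.

\medskip\noindent\textbf{2. Marking the large summands.} Let $\theta\colon\R\to[0,1]$ be smooth, with $\theta=0$ on $(-\infty,\eta/2]$ and $\theta=1$ on $[\eta,\infty)$. Given the $X_i$, mark each index $i$ independently with probability $\theta(X_i/x)$. Let $N$ be the number of marked indices $i\le n-1$. For $u<1$, set
\[
\varphi(u)=(1-u)^{-(1+\alpha)}\theta(1-u),\qquad\varphi_x(u)=\frac{f(x-xu)}{f(x)}\,\theta(1-u)\quad(xu\in\Z),
\]
and let both functions vanish for $u\ge1$. Lemma \ref{LemTest} applies to $\varphi$. By the uniform convergence theorem, $\sup|\varphi_x-\varphi|\to0$.

The event that $\Sh_n=x$ and no index is marked is covered by \eqref{nojump}. If there are marked indices, choose one of them uniformly. By exchangeability, we may assume that it is $n$, at the price of a factor $n$. Hence
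\begin{equation}\label{marked}
1+D(x,n)=\E\Big[\frac{\varphi_x(W/x)}{1+N}\Big]+\Ocal(\e^2).
\end{equation}

\medskip\noindent\textbf{3. One large summand.} The expectation of $(\varphi_x-\varphi)(W/x)$ on $\{|W|\le x/2\}$ equals $R(x,n)$. On the complement, which has probability $\Ocal(\e)$, it is $o(\e)$. By Lemma \ref{LemTest},
\begin{equation}\label{one}
\begin{split}
\E[\varphi_x(W/x)]&=R(x,n)+\varphi(d)+(n-1)\mathcal T\varphi(d)+o(\e)\\
&=R(x,n)+1+(1+\alpha)d+(n-1)\big(\E[\varphi(\xi_1)]-1\big)+\Ocal(d^2)+o(\e).
\end{split}
\end{equation}

\medskip\noindent\textbf{4. Two large summands.} We have $\frac1{1+N}=1-\frac N2+\Ocal(N(N-1))$. Moreover, $\E[N]=\Ocal(\e)$ and $\E[N(N-1)]=\Ocal(\e^2)$. By Lemma \ref{LemTest}, $\E[\varphi(W/x)\,|\,X_1]=\varphi(X_1/x)+o(1)$, uniformly in $X_1$. Thus
\begin{equation}\label{twojump}
\E\Big[\frac{\varphi_x(W/x)}{1+N}\Big]=\E[\varphi_x(W/x)]-\frac{n-1}2\,\E\big[(\theta\varphi)(X_1/x)\big]+o(\e).
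\end{equation}
Note that $\E[\varphi(\xi_1)]-1=H(x)+\E[\varphi(\xi_1);\xi_1>\frac12]$. The function
\[
q(u)=\theta(u)\theta(1-u)\big(u(1-u)\big)^{-(1+\alpha)}
\]
is symmetric about $1/2$. By regular variation,
\[
\frac{\E[\varphi(\xi_1);\xi_1>\frac12]-\frac12\E[(\theta\varphi)(X_1/x)]}{\alpha G(x)}\longrightarrow\int_{1/2}^1q(u)\,du-\frac12\int_0^1q(u)\,du=0 .
\]
Together with \eqref{marked}--\eqref{twojump}, this proves \eqref{exp}.

\medskip\noindent\textbf{5. The function $H$.} Let $g(u)=(1-u)^{-(1+\alpha)}\1\{u\le\frac12\}-1$, so that $H(x)=\E[g(\xi_1)]$. The function $g$ is bounded, and near zero
\[
g(u)=(1+\alpha)u+\tfrac12(\alpha+1)(\alpha+2)u^2+\Ocal(|u|^3).
\]
With \eqref{drift}, this gives $H=\Ocal(V)$. If $\alpha\ge2$, then $G=o(V)$ and $\P(|\xi_1|>\delta')=o(V(x))$ for each $\delta'>0$. This gives (2).

In the setting of (1), the measures $\P(\xi_1\in\cdot)/G(x)$ converge, away from the origin, to
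\[
\Pi(du)=\alpha\big(\1\{u>0\}+\rho\1\{u<0\}\big)|u|^{-(1+\alpha)}\,du .
\]
Let $\tau(u)$ be $0$, $u\1\{|u|\le1\}$ or $u$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. In each case $\E[\tau(\xi_1)]=o(G(x))$. Karamata's theorem controls the contributions near zero and infinity, so
\[
\frac{H(x)}{G(x)}\longrightarrow\int\big(g-(1+\alpha)\tau\big)\,d\Pi=\alpha(I_++\rho I_-),
\]
where $I_\pm=\int_0^\infty(g-(1+\alpha)\tau)(\pm u)\,u^{-(1+\alpha)}du$.

For $\alpha\ne1$, $I_+$ and $I_-$ are the values at $z=-\alpha$ of the analytic continuations of
\[
\int_0^{1/2}\big(u(1-u)\big)^{z-1}du=\frac{\Gamma(z)^2}{2\Gamma(2z)}\quad\text{and}\quad\int_0^\infty\frac{u^{z-1}\,du}{(1+u)^{1+\alpha}}=\frac{\Gamma(z)\Gamma(1+\alpha-z)}{\Gamma(1+\alpha)} .
\]
The reflection formula gives $I_+=\cos(\pi\alpha)I_-$, and the value of $\kappa$ follows. For $\alpha=1$, partial fractions give $I_+=-1$ and $I_-=1$.

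\medskip\noindent\textbf{6. Smooth $L$.} Under the assumption of (3), compare $\nabla L(x)$ with the difference quotient of $L$ between $x$ and $2x$. This shows that $\lambda_x:=-x\nabla L(x)/L(x)\to0$. So the integrand in $R$ equals $\lambda_xW/x+o(W^2/x^2)$, uniformly on $\{|W|\le x/2\}$. Apply Lemma \ref{LemTest} to functions which agree with $u$ and $u^2$ on $[-\frac12,\frac12]$. We get
\[
\E[W/x;|W|\le x/2]=d+\Ocal(\e),\qquad\E[W^2/x^2;|W|\le x/2]=\Ocal(d^2+\e).
\]
This proves (3).\qed

\subsection{Local estimates in the centred case}

From now on $\mu\equiv0$. Then $V$ is non-increasing, and $s(r):=r^2V(r)=\E[\min\{X_1^2,r^2\}]$ is non-decreasing. Fix $n\ge2$ and an integer $x\ge Kx_n$, where $K$ is large. Put
\[
a=a_n,\qquad\ell=\lfloor x/20\rfloor,\qquad I_k=\{y\in\Z:|y-x|\le k\ell\},\qquad\|u\|_{(k)}=\max_{I_k}|u| .
\]
We may assume that $\ell\ge\max\{2a,15\}$. Note that $I_{10}\subset[x/2,3x/2]$. Define
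\begin{gather*}
\psi=\frac{f\,\1_{[x/4,4x]}}{f(x)},\qquad Qu(y)=\E[u(y-X_1)],\\
Tu(y)=\E\big[u(y-X_1)-u(y);|X_1|\le\ell\big].
\end{gather*}
Then $\psi\asymp1$ on $[x/4,4x]$. For bounded $u$, we have $Qu-u=Tu+\Ocal(V(x)\sup|u|)$.

By Theorem \ref{ThmExp}, $|D(y,m)-R(y,m)|\le CmV(y)$ whenever $y/x_m$ is large enough. Indeed, otherwise we could find an admissible sequence violating \eqref{exp}. By Lemma \ref{LemTest}, for $y\in I_{10}$,
\begin{equation}\label{power}
\begin{gathered}
\E\big[(1-S_m/y)^{-(1+\alpha)};|S_m|\le y/2\big]=1+\Ocal(mV(x)),\\
\P(|S_m|>y/2)=\Ocal(mV(x)).
\end{gathered}
\end{equation}
Inserting this into the definition of $R$, we obtain
\begin{equation}\label{link}
\psi(y)D(y,m+1)=Q^m\psi(y)-\psi(y)+\Ocal(nV(x))\qquad(y\in I_{10},\ 1\le m<n).
\end{equation}
This relation holds only near $x$. The next three lemmas allow us to work there, at the cost of terms involving $V(x)$.

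\begin{lemma}\label{LemStop}
Let $u$ be bounded, $m=m_1+\dots+m_j$ and $k\ge0$. Then
\[
\|Q^mu-u\|_{(k)}\le\sum_{i\le j}\|Q^{m_i}u-u\|_{(k+1)}+CmV(x)\sup|u| .
\]
\end{lemma}

\begin{proof}
Observe the walk at the times $m_1+\dots+m_i$, and stop it the first time it is seen outside $[-\ell,\ell]$. Let $y\in I_k$. Along the stopped walk, the $i$-th increment of $u(y-S)$ has expectation at most $\|Q^{m_i}u-u\|_{(k+1)}$ in absolute value. By Lemma \ref{LemTest}, stopping occurs with probability at most $CmV(x)$.
\end{proof}

\begin{lemma}\label{LemLoc}
Let $v$ be bounded, and let $m\ge1$ satisfy $mV(\ell)\le2$. For $0\le k\le3$,
\[
\|\nabla^kQ^mv\|_{(8)}\le Ca_m^{-k}\big(\|v\|_{(9)}+mV(x)\sup|v|\big).
\]
\end{lemma}

\begin{proof}
We have $Q^mv=f_m*v$ and $a_m\le C\ell$. Write $f_m=q_1*\dots*q_4$, where $q_i=f_{m_i}$ and $m_i\ge\lfloor m/4\rfloor$. Let $q_i'=\chi(\cdot/\ell)q_i$. Here $\chi\colon\R\to[0,1]$ is Lipschitz, equals $1$ on $[-\frac1{10},\frac1{10}]$ and vanishes outside $[-\frac15,\frac15]$. By Lemmas \ref{LemSmooth} and \ref{LemTest},
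\[
\|\nabla q_i\|_{\ell^1}+\|\nabla q_i'\|_{\ell^1}\le C/a_m,\qquad\|q_i-q_i'\|_{\ell^1}\le CmV(x).
\]
The first bound is trivial if $m<4$.

The kernel $\nabla^k(q_1'*\dots*q_4')$ is supported in $[-\ell,\ell]$. Placing the differences on distinct factors shows that its $\ell^1$-norm is at most $Ca_m^{-k}$. The remainder $f_m-q_1'*\dots*q_4'$ is a sum of four convolutions. Each has one factor $q_i-q_i'$ and three factors of the form $q_j$ or $q_j'$. Placing the differences on those three factors gives the bound $Ca_m^{-k}mV(x)$.
\end{proof}

\begin{lemma}\label{LemGen}
Let $y\in I_7$, let $1\le r\le\ell$ be an integer, and put $\Theta(r)=\E[\min\{|X_1/r|^3,1\}]$. The hypotheses below are required on $[y-\ell,y+\ell]$.
\begin{enumerate}
\item If $|u|\le M$ and $|\nabla^2u|\le Mr^{-2}$, then $|Tu(y)|\le CMV(r)$.
\item If in addition $|\nabla^3u|\le Mr^{-3}$, then $Tu(y)=\frac12s(r)\nabla^2u(y)+\Ocal(M\Theta(r))$.
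\item If $|\phi-\psi|\le M$ and $|\nabla^2\phi|\le Ma^{-2}$, then
\[
nT\phi(y)=\psi(y)B(y,n)+\Ocal(M+nV(x)).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In (1) and (2), we have $\nabla u(y)=(u(y+r)-u(y))/r+\Ocal(M/r)=\Ocal(M/r)$. The jumps with $|X_1|>r$ contribute $\Ocal(M\P(|X_1|>r))$ to $Tu(y)$. For $|k|\le r$, Newton's formula gives
\[
u(y-k)-u(y)=-k\nabla u(y)+\Ocal(Mk^2/r^2)
\]
in case (1). In case (2), it gives
\[
u(y-k)-u(y)=-k\nabla u(y)+\tfrac12(k^2+k)\nabla^2u(y)+\Ocal(M|k|^3/r^3).
\]
By \eqref{drift}, the terms linear in $k$ contribute $\Ocal(MG(r))$. Both claims follow, since $\P(|X_1|>r)\le\Theta(r)\le V(r)$.

For (3), recall that $nV(a)\le C$. The jumps with $|X_1|\le a$ contribute
\[
-n\E[X_1;|X_1|\le a]\,\nabla\phi(y)+\Ocal(M)
\]
to $nT\phi(y)$. Here $\nabla\phi(y)=(\psi(y+a)-\psi(y))/a+\Ocal(M/a)$, and $n|\E[X_1;|X_1|\le a]|\le Ca$. For the jumps with $a<|X_1|\le\ell$, replacing $\phi$ by $\psi$ costs $\Ocal(M)$. Finally, the terms with $\ell<|k|\le y/2$ in $B(y,n)$ add up to $\Ocal(nV(x))$.
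\end{proof}

\subsection{Proof of Theorem \ref{ThmTwo} and Corollary \ref{CorHol}}

Both $A^*$ and $\Omega$ are non-increasing in their first argument. Put $\mathcal E=A^*(x/2,n)+nV(x)$. For \eqref{two}, it suffices to show for all integers $x\ge Kx_n$ that
\begin{gather}
\max_{2\le m\le n}A(x,m)\le C\Omega(x/2,n),\label{up}\\
\max_{1\le h\le a}|\psi(x+h)-2\psi(x)+\psi(x-h)|+|B(x,n)|\le C\mathcal E.\label{low}
\end{gather}
Set $r_j=2^ja$, and define $J$ by $r_J\le\ell<2r_J$.

\medskip\noindent\textbf{1. The upper bound.} For integers $1\le r\le\ell$, consider the Steklov mean
\[
F_r(y)=r^{-2}\sum_{|h|<r}(r-|h|)\psi(y+h).
\]
Its kernel is symmetric, and $\nabla^2F_r(y-1)=r^{-2}\big(\psi(y+r)-2\psi(y)+\psi(y-r)\big)$. Hence
\begin{equation}\label{steklov}
\|F_r-\psi\|_{(9)}+r^2\|\nabla^2F_r\|_{(9)}\le C\omega(x/2,r).
\end{equation}
In \eqref{link} at $y=x$, replacing $\psi$ by $F_a$ on the right-hand side costs at most $C\omega(x/2,a)+CnV(x)$. Lemma \ref{LemStop} with all $m_i=1$ then yields
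\begin{equation}\label{Kfun}
\max_{2\le m\le n}A(x,m)\le n\|TF_a\|_{(1)}+C\omega(x/2,a)+CnV(x).
\end{equation}
Now \eqref{up} follows from \eqref{steklov} and Lemma \ref{LemGen}(3).

If the variance is finite, we use Lemma \ref{LemGen}(1) instead, with $r=\ell$ and $M=C(1+\ell^2a^{-2}\omega(x/2,a))$. Since $ns(\ell)\le Ca^2$, we get $n\|TF_a\|_{(1)}\le C(nV(x)+\omega(x/2,a))$. So \eqref{up} holds without the term involving $B$. Omitting that term can only weaken the second inequality in \eqref{two}, so this gives assertion (2).

\medskip\noindent\textbf{2. A decomposition into scales.} We turn to \eqref{low}. By \eqref{link}, $\|Q^m\psi-\psi\|_{(10)}\le C\mathcal E$ for $m<n$. An arbitrary $m$ is a sum of at most $1+2m/n$ integers smaller than $n$. So Lemma \ref{LemStop} gives
\begin{equation}\label{allm}
\|Q^m\psi-\psi\|_{(9)}\le C(1+m/n)\,\mathcal E\qquad\text{for all }m\ge0 .
\end{equation}
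For $0\le j\le J$, let
\[
N_j=\lceil1/V(r_j)\rceil,\qquad s_j=s(r_j),\qquad\phi_j=\frac1{N_j}\sum_{m=N_j}^{2N_j-1}Q^m\psi .
\]
Then $N_0\asymp n$, $N_j\le N_{j+1}\le4N_j$, $N_jV(\ell)\le2$ and $a_{N_j}\asymp r_j$. Since $Q\phi_j-\phi_j=(Q^{2N_j}\psi-Q^{N_j}\psi)/N_j$, we infer from \eqref{allm} that
\begin{equation}\label{Tphi}
\|\phi_0-\psi\|_{(9)}\le C\mathcal E,\qquad\|T\phi_j\|_{(9)}\le C\mathcal E/n\quad(0\le j\le J).
\end{equation}

For $j<J$, we can write $w_j:=\phi_j-\phi_{j+1}=Q^{N_j}v_j$. Here $v_j$ is an average of differences $Q^m\psi-Q^{m'}\psi$ with $0\le m,m'\le8N_j$. Thus $\sup|v_j|\le C$, and $\|v_j\|_{(9)}\le CN_j\mathcal E/n$ by \eqref{allm}. As $V(x)\le\mathcal E/n$, Lemma \ref{LemLoc} gives
\[
\|\nabla^kw_j\|_{(8)}\le Cr_j^{-k}N_j\,\mathcal E/n\qquad(0\le k\le3).
\]
By Lemma \ref{LemGen}(2) and $N_j\asymp r_j^2/s_j$, we have on $I_7$
\begin{equation}\label{wj}
\nabla^2w_j=\frac2{s_j}\big(T\phi_j-T\phi_{j+1}\big)+\Ocal\Big(\frac{\mathcal E}n\cdot\frac{r_j^2\Theta(r_j)}{s_j^2}\Big).
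\end{equation}

\medskip\noindent\textbf{3. Summing over the scales.} For $\alpha\ge2$, adding the absolute values of the terms in \eqref{wj} could lose a factor $\log(x/a)$. We sum by parts instead. The sequence $1/s_j$ is non-increasing, so \eqref{Tphi} gives
\[
\Big\|\sum_{j<J}\frac1{s_j}\big(T\phi_j-T\phi_{j+1}\big)\Big\|_{(7)}\le\frac{C\mathcal E}{ns_0}.
\]
For the error terms, we claim that
\begin{equation}\label{tele}
\sum_{j<J}\frac{r_j^2\Theta(r_j)}{s_j^2}\le\frac C{s_0}.
\end{equation}
If $\alpha>2$, this holds because $s\asymp1$ and $r^2\Theta(r)\le r^{-\delta}\E[|X_1|^{2+\delta}]$ for small $\delta>0$. If $\alpha\le2$, Karamata's theorem gives
\[
r^2\Theta(r)\le Cr^2G(2r)\le C\big(s(2r)-s(r)\big).
\]
As $s_{j+1}\le4s_j$, the $j$-th term of \eqref{tele} is at most $C(1/s_j-1/s_{j+1})$. This proves the claim.

At the last scale, Lemma \ref{LemLoc} gives
\[
\|\nabla^2\phi_J\|_{(8)}\le\frac C{x^2}=\frac{CV(x)}{s(x)}\le\frac{C\mathcal E}{ns_0}.
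\]
Since $\phi_0=\phi_J+\sum_{j<J}w_j$ and $ns_0\asymp a^2$, we conclude that
\[
\|\nabla^2\phi_0\|_{(7)}\le C\mathcal E/a^2 .
\]
The first term in \eqref{low} is at most $4\|\psi-\phi_0\|_{(1)}+a^2\|\nabla^2\phi_0\|_{(1)}\le C\mathcal E$. The second is at most $C\mathcal E$, by Lemma \ref{LemGen}(3) with $\phi=\phi_0$ and \eqref{Tphi}. This proves \eqref{low}, and hence \eqref{two}.

\medskip\noindent\textbf{4. The term $nV(x)$.} We show that $R$ cannot cancel $H$ on average. Consider any sequence with $x/x_n\to\infty$. Let $u(y)=\psi(y)-(y/x)^{-(1+\alpha)}$ on $[x/4,4x]$, and $u=0$ elsewhere. Then $\sup|u|\to0$. With $W=S_{n-1}$, we have uniformly in $y\in I_{10}$
\begin{align*}
\psi(y)R(y,n)&=\E\big[u(y-W)-u(y)(1-W/y)^{-(1+\alpha)};\,|W|\le y/2\big]\\
&=Q^{n-1}u(y)-u(y)+o(nV(x)),
\end{align*}
by \eqref{power}. Fix a smooth function $\chi\ge0$, supported in $[1,4/3]$ and not identically zero. By Lemma \ref{LemTest},
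\[
\sum_y\chi\Big(\frac yx\Big)(Q^{n-1}u-u)(y)=\sum_yu(y)\,\E\Big[\chi\Big(\frac{y+W}x\Big)-\chi\Big(\frac yx\Big)\Big]=o\big(xnV(x)\big).
\]
The expansion \eqref{exp} holds uniformly in $y\in I_{10}$, because every choice of $y$ gives an admissible sequence. Therefore
\[
\sum_y\chi(y/x)\psi(y)D(y,n)=(n-1)\sum_y\chi(y/x)\psi(y)H(y)+o\big(xnV(x)\big).
\]
In the cases of assertion (1), $H$ eventually has a constant sign and $|H|\asymp V$. Hence $\liminf A^*(x,n)/(nV(x))>0$. The sequence was arbitrary, so $nV(x)\le CA^*(x,n)$ for all $x\ge Kx_n$, if $K$ and $C$ are large. This completes the proof of Theorem \ref{ThmTwo}.\qed

\begin{proof}[Proof of Corollary \ref{CorHol}]
By \eqref{potter}, $nV(x)\le C(a/x)^\gamma$. Assume (a), and write $F_a=F_{r_J}+\sum_{j<J}(F_{r_j}-F_{r_{j+1}})$. Apply \eqref{steklov} and Lemma \ref{LemGen}(1) to each term. Since $\gamma<\ab$, \eqref{potter} gives
\[
n\|TF_a\|_{(1)}\le CnV(x)+C\sum_{j<J}nV(r_j)(r_j/x)^\gamma\le C(a/x)^\gamma .
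\]
Now (b) follows from \eqref{Kfun}.

Conversely, let $\alpha<2$ and assume (b). By \eqref{two}, there is $K'$ such that $\omega(x,a_n)\le C(a_n/x)^\gamma$ for $x\ge K'a_n$. Given $r$, choose $n\ge2$ with $r\le a_n\le Cr$. This proves (a) if $x\ge K'a_n$. Otherwise $r\ge cx$, and (a) holds because $\omega$ is bounded.
\end{proof}

\end{document}
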